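# Small-Loss Regret Bounds for Contextual Pricing with Arbitrary Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual pricing is well understood at two extremes. With $d$ features and $T$ buyers, the regret is $\tilde O(d)$ when valuations are exactly linear. Without a model for the valuations, the regret against linear pricing policies is $\tilde\Theta(d^{1/3}T^{2/3})$. In this paper, we determine the rate everywhere in between. Let $L$ be the loss of the comparator policy, namely the surplus that it leaves to buyers plus the prices of the sales that it loses. We show that the minimax regret is $\tilde\Theta(d^{1/3}L^{2/3}+d)$ for all $0\le L\le T$, with adaptive contexts and valuations and one bit of feedback per round. When valuations are bounded away from zero, $L$ can be replaced by the usual pricing loss and need not be known. In particular, arbitrary valuation noise of magnitude $\sigma$ then costs $\tilde\Theta(d^{1/3}(\sigma T)^{2/3}+d)$. The analysis rests on a price grid formed from the quantiles of an exponential-weights distribution, and on a sequential compression bound for linear policies that are close in $\ell_1$ to a reference sequence.

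## 1 Introduction

Contextual pricing (Cohen et al., 2020) is a basic model of learning from purchase decisions. In each round a seller sees a feature vector, posts a price, and learns only whether the buyer accepts. If valuations are a fixed linear function of the features, the regret can be as small as $O(d\log\log T+d\log d)$ (Liu et al., 2021). Without that assumption, the seller can still compete with the best linear pricing policy, but the optimal regret becomes $\tilde\Theta(d^{1/3}T^{2/3})$ (Kleinberg and Leighton, 2003; Xu and Wang, 2022).

Neither result describes a market in which a linear policy is good but imperfect. The first requires an exact fit, and the second gains nothing from a good fit. Corruption-robust algorithms (Krishnamurthy et al., 2023; Gupta et al., 2025; Castiglioni and Stradi, 2026) tolerate $C$ exceptional buyers, but their bounds grow at least linearly in $C$. They do not show that the regret is of smaller order than the comparator's own loss. In bandit problems, such guarantees are known as small-loss bounds (Allen-Zhu et al., 2018). Those results require the learner to observe its loss, whereas a seller never sees the surplus that it leaves to the buyer. This leads to the following question:

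> *What is the optimal regret of contextual pricing as a function of the comparator's loss?*

We answer this question up to logarithmic factors. Table 1 compares our bounds with earlier ones, and our contributions are as follows.

1. We propose **Capped Quantile Pricing (CQP)**. For every integer $K\ge6$, its regret against every linear policy with loss $L$ is $\tilde O(L/K+dK^2)$. Tuning $K$ gives $\tilde O(d^{1/3}L^{2/3}+d)$. To our knowledge, this is new even without contexts.
2. For valuations bounded away from zero, we obtain the same rate in terms of the usual pricing loss, **with no prior knowledge of that loss**.
3. We prove a **matching lower bound** in both $d$ and $L$. We also show that the usual pricing loss admits no such guarantee when valuations may vanish.

**Notation.** We write $z^+=\max\{z,0\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $[n]=\{1,\dots,n\}$. We assume $T\ge\max\{d,3\}$ and put $\iota=\log T$. The relation $\lesssim$ hides universal constants, and $\tilde O$ and $\tilde\Theta$ also hide powers of $\iota$.

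**Table 1.** Bounds for contextual pricing. Here $C$ is the number of corrupted rounds and $L$ is defined in (3.1).

| Reference | Valuations | Regret |
|---|---|---|
| Liu et al. (2021) | Linear | $O(d\log\log T+d\log d)$ |
| Gupta et al. (2025) | Linear, corrupted | $\tilde O((C+1)d)$ |
| Castiglioni and Stradi (2026) | Linear, corrupted | $O(Cd+d^2\log T)$ |
| Xu and Wang (2022) | Agnostic | $\tilde\Theta(d^{1/3}T^{2/3})$ |
| **This work** | Arbitrary | $\tilde\Theta(d^{1/3}L^{2/3}+d)$ |

## 2 Related Work

**Pricing with noisy valuations.** Xu and Wang (2021) obtained logarithmic regret for a known log-concave noise law. For an unknown law, Tullii et al. (2024), Gong et al. (2024) and Xu and Wang (2026) obtained $\tilde O(T^{2/3})$ under various conditions. These works assume a fixed additive noise law and compete with the optimal policy for it, which need not be linear. Our benchmark is the linear-policy benchmark of Xu and Wang (2022), the closest earlier work.

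**Corruption-robust search and pricing.** In addition to the works above, Kalupahana et al. (2026) obtained $O(C+\log T)$ regret without contexts. Paes Leme et al. (2022) introduced log-concave density updates for contextual search with absolute loss. Our reference price is computed by a variant of their method that requests feedback only occasionally.

**Small-loss bounds.** Lykouris et al. (2018) and Allen-Zhu et al. (2018) proved small-loss bounds for contextual bandits with observed nonnegative losses. Sakaue (2026) gave small-loss bounds for online convex optimization with applications to contextual search; the pricing loss is not convex. Bubeck et al. (2019) proved pricing bounds that scale with the comparator's revenue, which can be linear in $T$ when its loss is zero.

**Techniques.** The weights in (3.2) are online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023). We set aside rounds of large weighted leverage and count them by an elliptical potential, as in Li and Gu (2025, Appendix A). Proposition 5.1 is a sequential counterpart of entropy estimates of Bourgain et al. (1989). Indexing experts by the rounds on which an online learner is corrected is due to Ben-David et al. (2009). Our probes follow apple tasting (Helmbold et al., 2000), and our final stage modifies Exp4 (Auer et al., 2002). Crediting a hypothesis with the revenue that it claims is related to the feel-good term of Zhang (2022).

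## 3 Preliminaries

### 3.1 Contextual Pricing

The seller knows a convex body $\Theta\subseteq\{w\in\mathbb R^d:\|w\|_2\le\sqrt d\}$. Contexts satisfy $\|x_t\|_2\le1$ and $|\langle w,x_t\rangle|\le1$ for all $w\in\Theta$. This covers the Euclidean unit ball, and also the cube with contexts in the $\ell_1$ unit ball.

In round $t$, an adversary who knows the past chooses $x_t$ and a valuation $y_t\in[0,1]$. The seller sees $x_t$, draws a price $p_t\ge0$, and observes $\mathbf 1[p_t\le y_t]$. The revenue is $r(p_t,y_t)$, where $r(p,y)=p\,\mathbf 1[p\le y]$. We write $\mathbb E_t$ for expectation given the past and $(x_t,y_t)$.

Fix a comparator $\theta\in\Theta$ and let $v_t=\langle\theta,x_t\rangle$. The regret is
$$\operatorname{Regret}(\theta)=\sum_{t=1}^T\big[r(v_t^+,y_t)-r(p_t,y_t)\big].$$
The comparator's *pricing loss* and *loss* are
$$\ell(\theta)=\sum_{t=1}^T\big[y_t-r(v_t^+,y_t)\big],\qquad L(\theta)=\sum_{t=1}^T\big[(y_t-v_t)^++v_t\mathbf 1[y_t<v_t]\big].\tag{3.1}$$
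Both $\ell(\theta)$ and $\sum_t|y_t-v_t|$ are at most $L(\theta)$. If all $v_t\ge0$, then $L(\theta)=\ell(\theta)+\sum_t(v_t-y_t)^+$.

### 3.2 Weighted Leverage

Starting from $V_0=I/d$, define
$$\tau_t=\max\big\{1/T,\ \|x_t\|_{V_{t-1}^{-1}}\big\},\qquad V_t=V_{t-1}+x_tx_t^\top/\tau_t.\tag{3.2}$$
Lemma A.1 shows that $\sum_t\min\{\tau_t,1\}\lesssim d\iota$.

## 4 Capped Quantile Pricing

CQP has one parameter, an integer $K\ge6$, and three components. An *anchor* $m_t$ tracks the valuations in absolute error. A *cap* $c_t\ge m_t$ limits the prices under consideration. A *quantile draw* selects a price below the cap.

Let $J=\lceil\log_2T\rceil+1$, and call $\rho\in\{1,2,4,\dots,2^{J-1}\}$ a *scale*. Round $t$ is *regular* if $\tau_t\le1/(4JK)$.

> **Algorithm 1: CQP.** For $t=1,\dots,T$:
>
> 1. Observe $x_t$. Compute $\tau_t$, the anchor $m_t$, its spread $s_t$, and the predictions of all codes.
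> 2. Take exactly one of the following actions.
>    - With probability $s_t/K$, make an anchor probe.
>    - If the round is regular, make a scale-$\rho$ probe with probability $K\tau_t$ for each scale $\rho$.
>    - With the remaining probability $\chi_t$, make a quantile draw if the round is regular, and post $0$ otherwise.
> 3. After an anchor probe, apply (4.1). In every regular round, apply (4.3) and (4.5).

Since $s_t\le1$, we have $\chi_t\ge1/2$. Distributions and weights stay unchanged unless step 3 updates them.

**Anchor.** Let $\mu_1$ be uniform on $\Theta$. Let $\tilde m_t$ and $s_t$ be the mean and standard deviation of $\langle w,x_t\rangle$ for $w\sim\mu_t$, and put $m_t=\tilde m_t^+$. An anchor probe posts $m_t$. With $g_t=1$ after a sale and $g_t=-1$ otherwise, the update is
$$\mu_{t+1}(w)\propto\mu_t(w)\exp\big(\alpha(2g_t\zeta-|\zeta|)\big),\qquad \zeta=\frac{\langle w,x_t\rangle-\tilde m_t}{s_t},\quad\alpha=\frac1{1600}.\tag{4.1}$$

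**Codes.** A *code* $\pi$ is a partial map from $[T]$ to the multiples of $T^{-2}$ in $[-2,2]$. Its length $|\pi|$ is the size of its domain. At each scale $\rho$, a code produces predictions $f_t$ and weights $\beta_t$ recursively. Let $\hat w_{t-1}$ minimize
$$\Phi_{t-1}(w)=\|w\|_2^2/d+\sum_{s<t}\beta_s(\langle w,x_s\rangle-f_s)^2$$
over $\mathbb R^d$, and put $\hat f_t=\langle\hat w_{t-1},x_t\rangle$.

- If $\pi(t)$ is undefined, then $f_t$ is the point of $[\hat f_t-\rho\tau_t,\hat f_t+\rho\tau_t]$ closest to $m_t$, and $\beta_t=\tau_t^{-1}$.
- Otherwise, $f_t=m_t+\pi(t)$ and $\beta_t=\tau_t^{-1}+\tau_t^{-2}$.

**Cap.** Each scale keeps weights on all codes, starting from $W_1^\rho(\pi)=T^{-4|\pi|}$. A code *objects* at scale $\rho$ if $f_t\ge m_t+\rho\tau_t$. Let $\varphi_t^\rho$ be the fraction of the weight that objects. The scale is *open* if $\varphi_t^\rho\ge1/K$, and *closed* otherwise. The cap is
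$$c_t=\min\Big\{1,\ m_t+6\tau_t\max\big(\{1\}\cup\{\rho:\rho\text{ is open}\}\big)\Big\}.\tag{4.2}$$
A scale-$\rho$ probe posts $m_t+\rho\tau_t$. Let $Z_t^\rho=1$ if this probe is made, it sells, and the scale is closed. Let $Z_t^\rho=0$ otherwise. Only the objecting codes change weight:
$$W_{t+1}^\rho(\pi)=W_t^\rho(\pi)\,e^{-\tau_t}\,2^{Z_t^\rho}.\tag{4.3}$$

**Quantile draw.** Let $\mathcal N$ be a Euclidean $(1/T)$-net of $\Theta$ with $\log|\mathcal N|\lesssim d\iota$, and let $P_1$ be uniform on $\mathcal N$. The *ask* $a_t(w)$ of an expert $w\in\mathcal N$ is $\langle w,x_t\rangle-1/T$, clipped to $[0,c_t]$.

Sort the experts by increasing ask and give them consecutive left-open subintervals of $(0,1]$ with lengths $P_t(w)$. Let $a(u)$ be the ask of the expert that owns the rank $u$. Put $n_K=\lceil K\iota\rceil$ and $u_i=(1-1/K)^i$. For $i\in[n_K]$, bin $i$ is $(u_i,u_{i-1}]$ and its *floor* is $b_i=a(u_i)$. The last bin is $(0,u_{n_K}]$ and has floor $0$. Let $b(u)$ be the floor of the bin containing $u$.

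Draw $U$ and $z$ independently and uniformly from $(0,1]$. If $b(U)<z\le a(U)$, post $z$; this is an *interior draw*. Otherwise post $b(U)$; this is a *floor draw*. The density of interior draws and the probability of a floor draw in bin $i$ are
$$q(z)=\int_0^1\mathbf 1[b(u)<z\le a(u)]\,du,\qquad A_i=\int_{\text{bin }i}\big(1-a(u)+b(u)\big)\,du.$$
The penalty $\psi_t(u)$ is zero unless a quantile draw is made and rejected. In that case,
$$\psi_t(u)=\begin{cases}\dfrac{(1+2z-a(u))\,\mathbf 1[b(u)<z\le a(u)]}{\chi_t\,q(z)}&\text{after an interior draw }z,\\[3mm]\dfrac{b(u)\,(1-a(u)+b(u))\,\mathbf 1[u\in\text{bin }i]}{\chi_t\,A_i}&\text{after a floor draw in bin }i.\end{cases}\tag{4.4}$$
Let $\bar\psi_t(w)$ be the average of $\psi_t$ over the interval of $w$. With $\eta=1/(48K^2\iota)$, the update is
$$P_{t+1}(w)\propto P_t(w)e^{-\eta\lambda_t(w)},\qquad\lambda_t(w)=m_t-a_t(w)+\frac{|a_t(w)-m_t|}K+\bar\psi_t(w).\tag{4.5}$$

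## 5 Main Results

We first show that a policy close to the anchors has a short code. Define
$$\Lambda=1+\sum_{t=1}^T\big(|m_t-y_t|+|m_t-v_t|\big).$$

**Proposition 5.1.** *For every $\theta\in\Theta$ and scale $\rho$, there is a code $\pi^*$ with $|\pi^*|\le16\Lambda/\rho$ whose predictions $f_t^*$ lie between $m_t$ and $v_t$ and satisfy $|f_t^*-v_t|\le2\rho\tau_t$. Moreover, $f_t^*$ is determined by $\theta$ and $(x_s,m_s)_{s\le t}$.*

The proof is in Appendix A. The bound on the length does not involve $d$, which is what makes the next result tight in the dimension.

**Theorem 5.2.** *For every integer $K\ge6$, every adversary and every fixed $\theta\in\Theta$, CQP satisfies*
$$\mathbb E[\operatorname{Regret}(\theta)]\lesssim\iota^2\Big(\frac{\mathbb E[L(\theta)]}K+dK^2+d\iota\Big).$$
*In particular, if $\mathbb E[L(\theta)]\le L$ and $K=\max\{6,\lceil(L/d)^{1/3}\rceil\}$, then*
$$\mathbb E[\operatorname{Regret}(\theta)]\lesssim d^{1/3}L^{2/3}\iota^2+d\iota^3.$$

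**Theorem 5.3.** *Suppose that all valuations lie in $[y_{\min},1]$ for a known $y_{\min}>0$. There is an algorithm, given no bound on the loss, such that every adversary and every fixed $\theta\in\Theta$ satisfy*
$$\mathbb E[\operatorname{Regret}(\theta)]\le C(y_{\min})\Big(d^{1/3}\big(\mathbb E[\ell(\theta)]\big)^{2/3}\iota^2+d\iota^6\Big).$$

**Theor 5.4.** *Let $\Theta=[0,1]^d$ and $0\le L\le T$. For every algorithm, there are $\theta\in\Theta$, contexts among the standard basis vectors, and independent valuations in $[1/2,1]$ such that $\mathbb E[L(\theta)]\le L$, $|y_t-v_t|\le L/(2T)$ for all $t$, and*
$$\mathbb E[\operatorname{Regret}(\theta)]\gtrsim d^{1/3}L^{2/3}+d.$$

These theorems are proved in Appendices B, D and E.

**Remark 5.5.** Suppose that valuations are bounded away from zero and $0\le y_t-\langle\theta_0,x_t\rangle\le\sigma_t$ for some $\theta_0\in\Theta$ and numbers $\sigma_t$. The linear policy with the highest expected revenue then has $\mathbb E[\ell]\le\sum_t\sigma_t$. Theorem 5.3 gives regret $\tilde O\big(d^{1/3}(\sum_t\sigma_t)^{2/3}+d\big)$ **without knowing the noise levels or the noise laws**.

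**Remark 5.6.** Suppose that $v_t\ge0$ always and $y_t=v_t$ outside at most $C$ rounds. Then $L(\theta)\le C$. For any $\varepsilon\in(0,1]$, choosing $K$ of order $\iota^2/\varepsilon$ gives the seller expected pricing loss at most $(1+\varepsilon)C+\tilde O(d/\varepsilon^2)$, without knowing $C$. Our adversary acts before the current price is drawn, so this does not cover corruptions that depend on that price.

**Remark 5.7.** Theorem 5.3 fails for $y_{\min}=0$. Already for $d=1$, Appendix E gives instances with $\mathbb E[\ell(\theta)]\le\sqrt T/10$ on which every algorithm has regret at least $\sqrt T/40$ for some instance.

## 6 Overview of Proof

This section is informal. Complete proofs appear in the appendices.

### 6.1 Obstacles to Applying Small-Loss Bandit Algorithms

Rounding prices to a fixed grid costs one grid step per round, regardless of $L$. Moreover, the loss $y_t-r(p,y_t)$ is unobserved. Replacing $y_t$ by the anchor makes it observable, but negative whenever a price above the anchor sells.

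The second difficulty cannot be overcome for arbitrary experts. Consider $\sqrt T$ experts that ask $1/2$, except that each asks $1$ on its own block of $\sqrt T$ rounds. Let the valuations follow one of them. That expert has zero loss, yet the seller must either test many blocks or miss the profitable one. A small-loss bound must therefore use the geometry of the linear class.

### 6.2 Main Proof Techniques

**Technique 1: Probing in proportion to uncertainty.** An anchor probe has probability $s_t/K$, and its update has strength $1/s_t$. These factors cancel in expectation. We obtain $\mathbb E[\Lambda]=\tilde O(L+dK)$ from $\tilde O(L/K+d)$ probes.

**Technique 2: Trading accuracy for description length.** At scale $\rho$, the total resolution $\sum_t\rho\tau_t$ over regular rounds is $\tilde O(\rho d)$, while the comparator has a code of length $O(\Lambda/\rho)$. Their product does not depend on $\rho$. Hence $\tilde O(dK)$ probes suffice at every scale. The cap costs the comparator $\tilde O(\Lambda/K)$ and has total height $\tilde O(K\Lambda+d)$ above the anchor.

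**Technique 3: Rounding in rank space.** Geometric rank bins make the rounding cost an $O(1/K)$ fraction of the seller's own loss. The second moment of the penalties is controlled by that loss and by the height of the cap. With $\eta\approx K^{-2}$, all remaining terms are $\tilde O(L/K+dK^2)$.

## 7 Conclusion

We have shown that the minimax regret of contextual pricing against a linear policy with loss $L$ is $\tilde\Theta(d^{1/3}L^{2/3}+d)$. Our algorithms take exponential time, and their logarithmic factors do not recover the $\log\log T$ rate at $L=0$. When valuations may be arbitrarily close to zero, optimal tuning uses an upper bound on $L$. Removing that requirement and sharpening the logarithms remain open.

## Appendix A: Weighted Leverage and Short Codes

**Lemma A.1.** *We have $\sum_t\min\{\tau_t,1\}\le9d\iota$. Moreover, every $w$ with $\|w\|_2\le2\sqrt d$ satisfies*
$$|\langle w,x_t\rangle|\le\tau_tS_t,\qquad\text{where }S_t=4+\sum_{s<t}|\langle w,x_s\rangle|.$$

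*Proof.* Rounds with $\tau_t=1/T$ contribute at most $1$ to the sum. In the other rounds,
$$\det V_t/\det V_{t-1}=1+\tau_t\ge\exp(\min\{\tau_t,1\}/2).$$
The first claim follows because $\log(\det V_T/\det V_0)\le d\log(1+dT^2)\le4d\iota$.

For the second claim, induction on $t$ gives
$$\|w\|_{V_{t-1}}^2\le4+\sum_{s<t}|\langle w,x_s\rangle|\,S_s\le S_t^2.$$
The Cauchy–Schwarz inequality completes the induction. ∎

*Proof of Proposition 5.1.* We construct $\pi^*$ round by round. Put $t$ in its domain exactly when $|v_t-\hat f_t|>\rho\tau_t$. In that case, let $\pi^*(t)$ be $v_t-m_t$ rounded toward zero. This construction uses only $\theta$ and $(x_s,m_s)_{s\le t}$.

Outside the domain, $f_t^*$ is the projection of $m_t$ onto an interval of length $2\rho\tau_t$ that contains $v_t$. Inside the domain, $|f_t^*-v_t|\le T^{-2}\le\rho\tau_t/2$. In both cases $f_t^*$ lies between $m_t$ and $v_t$ and has the stated accuracy. Consequently,
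$$\Phi_T(\theta)\le1+\sum_{t}\frac{2\rho\tau_t|m_t-v_t|}{\tau_t}+T\cdot2T^2\cdot T^{-4}\le2\rho\Lambda,\tag{A.1}$$
where the third term covers the rounds in the domain and uses $\beta_t\le2T^2$.

The matrix $G_{t-1}=I/d+\sum_{s<t}\beta_sx_sx_s^\top$ satisfies $G_{t-1}\succeq V_{t-1}$. Completing the square gives
$$\min\Phi_t-\min\Phi_{t-1}=\frac{(f_t^*-\hat f_t)^2}{\beta_t^{-1}+\|x_t\|^2_{G_{t-1}^{-1}}}\ge0.$$
For $t$ in the domain, this increment is at least $(\rho\tau_t/2)^2/(2\tau_t^2)=\rho^2/8$. Comparing with (A.1) yields $|\pi^*|\rho^2/8\le2\rho\Lambda$. ∎

## Appendix B: Proof of Theorem 5.2

We prove a more general statement, which Appendix D will need. Suppose that a *ceiling* $\kappa_t\in[y_t,1]$ is announced with $x_t$, and that CQP clips its asks to $[0,\min\{c_t,\kappa_t\}]$. Define $v_t^\kappa=\min\{v_t^+,\kappa_t\}$ and
$$\hat\ell=\sum_t[y_t-r(p_t,y_t)],\qquad\ell^\kappa=\sum_t[y_t-r(v_t^\kappa,y_t)],\qquad\mathcal E=\sum_t|y_t-v_t|.$$

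**Theorem B.1.** *For every $K\ge6$ and fixed $\theta\in\Theta$,*
$$\mathbb E[\hat\ell-\ell^\kappa]\lesssim\iota^2\Big(\frac{\mathbb E[\mathcal E+\ell^\kappa]}K+dK^2+d\iota\Big).$$

Taking $\kappa_t=1$ gives Theorem 5.2. The proof uses three lemmas, which are proved in Appendix C. We write $\sum'$ for a sum over regular rounds.

**Lemma B.2.** *We have $\mathbb E\sum_t(|m_t-y_t|+s_t)\lesssim\mathbb E[\mathcal E]+dK\iota$. Consequently, $\mathbb E[\Lambda]\lesssim\mathbb E[\mathcal E]+dK\iota$.*

**Lemma B.3.** *The cap satisfies*
$$\mathbb E{\sum}'(\min\{v_t,y_t\}-c_t)^+\lesssim\frac{\iota^2\mathbb E[\Lambda]}K,\qquad\mathbb E{\sum}'(c_t-m_t)\lesssim d\iota+K\iota^2\mathbb E[\Lambda].$$

In a regular round, let $D_t$ be $y_t$ minus the expected revenue of a quantile draw. Let $M_t=\int_0^1|a(u)-m_t|\,du$.

**Lemma B.4.** *In every regular round, $\psi_t\ge0$, and the credit $R_t(u)=a(u)-\mathbb E_t[\psi_t(u)]$ satisfies*
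$$R_t(u)\ge r(a(u),y_t),\tag{B.1}$$
$$\int_0^1R_t(u)\,du\le y_t-D_t+\frac{2D_t}K+\frac1T.\tag{B.2}$$
*Furthermore,*
$$\mathbb E_t\int_0^1\psi_t(u)^2du\le8(c_t-m_t)+20K\iota\,(D_t+M_t+|m_t-y_t|).\tag{B.3}$$

*Proof of Theorem B.1.* Choose $w^*\in\mathcal N$ within distance $1/T$ of $\theta$, and write $a_t^*=a_t(w^*)$. We have $\eta\lambda_t\ge-1$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Telescoping the normalizing constants in (4.5) therefore gives
$${\sum}'\big(\mathbb E_{w\sim P_t}[\lambda_t(w)]-\lambda_t(w^*)\big)\le\frac{\log|\mathcal N|}\eta+\eta{\sum}'\mathbb E_{w\sim P_t}[\lambda_t(w)^2].\tag{B.4}$$
By (B.1) and (B.2), the conditional expectation of each summand on the left is at least
$$\Big(1-\frac2K\Big)D_t-\big(y_t-r(a_t^*,y_t)\big)+\frac{M_t-|a_t^*-m_t|}K-\frac1T.$$
For the right side, we have
$$\eta\,\mathbb E_t\mathbb E_{w\sim P_t}[\lambda_t(w)^2]\le\eta\Big(8M_t+2\,\mathbb E_t\int_0^1\psi_t^2\Big)\le\frac{c_t-m_t}{K^2}+\frac{D_t+M_t+|m_t-y_t|}K,$$
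where the first inequality uses $|a_t(w)-m_t|\le1$ and Jensen's inequality, and the second uses (B.3) and the value of $\eta$. The terms $M_t/K$ cancel.

Clipping is 1-Lipschitz and maps $m_t$ to $\min\{m_t,\kappa_t\}$. Since $\kappa_t\ge y_t$,
$$|a_t^*-m_t|\le|v_t-m_t|+|m_t-y_t|+2/T.$$
Also, $\min\{v_t^\kappa,c_t\}-2/T\le a_t^*\le v_t^\kappa$. Thus $a_t^*$ sells whenever $v_t^\kappa$ does, and
$$r(a_t^*,y_t)\ge r(v_t^\kappa,y_t)-(\min\{v_t,y_t\}-c_t)^+-2/T.$$
Substituting these bounds into (B.4) and applying Lemma B.3, we obtain
$$\Big(1-\frac3K\Big)\mathbb E{\sum}'D_t\le\mathbb E[\ell^\kappa]+O\Big(dK^2\iota^2+\frac{\iota^2\mathbb E[\Lambda]}K\Big).\tag{B.5}$$

It remains to count irregular rounds and probes, each of which costs at most $1$. By Lemma A.1, the number of irregular rounds is at most $36JKd\iota$. By Lemmas A.1 and B.2, the expected number of probes is
$$\mathbb E\Big[\sum_ts_t/K+JK{\sum}'\tau_t\Big]\lesssim\mathbb E[\mathcal E]/K+dK\iota^2.$$
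The theorem follows from (B.5), the inequality $(1-3/K)^{-1}\le1+6/K\le2$, and Lemma B.2. ∎

## Appendix C: Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma B.2

We use the following facts from Lovász and Vempala (2007, Section 5). Linear images of log-concave distributions are log-concave. A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|\zeta|>z)\le e^{1-z}$. Integrating these bounds gives $\mathbb E|\zeta|\ge1/4$ and $\mathbb E[\zeta^2e^{|\zeta|/2}]\le16e<44$.

The exponent in (4.1) is concave in $w$, so every $\mu_t$ is log-concave. By $e^z\le1+z+z^2e^{|z|}/2$, the normalizing constant in (4.1) is at most
$$1-\alpha/4+198\alpha^2\le e^{-\alpha/8}.$$

Let $\nu$ be uniform on $\theta+(\Theta-\theta)/T\subseteq\Theta$, so that $\operatorname{KL}(\nu\|\mu_1)=d\iota$. For $w$ in this set, $u=\langle w,x_t\rangle$ is within $2/T$ of $v_t$. Since $y_t\ge0$, an anchor probe sells exactly when $y_t\ge\tilde m_t$. Hence $g_t(y_t-\tilde m_t)=|y_t-\tilde m_t|$, and
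$$2g_t(u-\tilde m_t)-|u-\tilde m_t|\ge|\tilde m_t-y_t|-3|u-y_t|\ge|m_t-y_t|-3|v_t-y_t|-6/T.$$
An anchor probe therefore decreases $\operatorname{KL}(\nu\|\mu_t)$ by at least
$$\frac\alpha{s_t}\Big(|m_t-y_t|-3|v_t-y_t|-\frac6T+\frac{s_t}8\Big).$$
The probe has probability $s_t/K$. If $s_t=0$, then $x_t=0$ and the bracket is negative, so such rounds can be included in the sum. Since the divergence is nonnegative,
$$\mathbb E\sum_t\big(|m_t-y_t|+s_t/8\big)\le3\,\mathbb E[\mathcal E]+6+dK\iota/\alpha.$$
The bound on $\Lambda$ follows from the triangle inequality. ∎

### C.2 Proof of Lemma B.3

Fix a scale $\rho$ and let $\pi^*$ be the code from Proposition 5.1. Let $o_t^\rho$ indicate that $\pi^*$ objects. Let $h_t^\rho$ indicate that the scale is closed and $y_t\ge m_t+\rho\tau_t$. Both indicators are determined before the seller randomizes in round $t$, and $\mathbb E_t[Z_t^\rho]=K\tau_th_t^\rho$ in regular rounds.

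The total initial weight is at most $(1+5T^2\cdot T^{-4})^T\le e^{5/T}$. In a regular round, it is multiplied by
$$1-\varphi_t^\rho+\varphi_t^\rho e^{-\tau_t}(1+Z_t^\rho)\le\exp\big(-\varphi_t^\rho\tau_t/2+Z_t^\rho/K\big),$$
where the inequality holds because $\tau_t\le1$ and $Z_t^\rho=1$ implies $\varphi_t^\rho<1/K$. The final weight of $\pi^*$ is at most the final total weight. On every sample path, this gives
$${\sum}'\big(o_t^\rho Z_t^\rho\log2+\varphi_t^\rho\tau_t/2\big)\le\frac5T+4\iota|\pi^*|+{\sum}'\big(o_t^\rho\tau_t+Z_t^\rho/K\big).$$

Multiply by $\rho\le2T$ and take expectations. Proposition 5.1 gives $\rho|\pi^*|\le16\Lambda$ and $\rho\tau_to_t^\rho\le|v_t-m_t|$. By definition, $\rho\tau_th_t^\rho\le|y_t-m_t|$. Therefore,
$$K\,\mathbb E{\sum}'\rho\tau_to_t^\rho h_t^\rho+\mathbb E{\sum}'\rho\tau_t\varphi_t^\rho\lesssim\iota\,\mathbb E[\Lambda].\tag{C.1}$$
By (4.2), $c_t-m_t\le6\tau_t+6K\sum_\rho\rho\tau_t\varphi_t^\rho$. Summing (C.1) over the $J\lesssim\iota$ scales and using Lemma A.1 proves the second claim.

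For the first claim, suppose that $z=\min\{v_t,y_t\}>c_t$. Then $c_t<1$, so $6\tau_t<z-m_t\le1$. Since $2^{J-1}\tau_t\ge1$, some scale satisfies
$$3\rho\tau_t<z-m_t\le6\rho\tau_t.$$
This scale is closed, since otherwise $c_t\ge z$. Thus $h_t^\rho=1$. Also, $f_t^*\ge v_t-2\rho\tau_t>m_t+\rho\tau_t$, so $o_t^\rho=1$. It follows that
$$(\min\{v_t,y_t\}-c_t)^+\le6\sum_\rho\rho\tau_to_t^\rho h_t^\rho.$$
Applying (C.1) finishes the proof. ∎

### C.3 Proof of Lemma B.4

We omit the subscript $t$ and write $a=a(u)$ and $b=b(u)$. The penalty is nonnegative because $0\le b\le a\le1$. From (4.4),
$$\mathbb E_t[\psi(u)]=b(1-a+b)\mathbf 1[y<b]+\int_b^a(1+2z-a)\mathbf 1[y<z]\,dz.$$
The function $z\mapsto z(1-a+z)$ has derivative $1+2z-a$ and equals $a$ at $z=a$. Hence
$$R(u)=\mathbf 1[b\le y]\,\min\{a,y\}\big(1-(a-y)^+\big),$$
which proves (B.1).

Given $U=u$ with $b\le y$, the posted price is at least $b$ and is rejected with probability $(a-y)^+$. So for every $u$, the credit exceeds the conditional expected revenue by at most $(\min\{a,y\}-b)^+$. Integrating over $u$ gives
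$$\int_0^1R(u)\,du\le y-D+\int_0^yq(z)\,dz.\tag{C.2}$$

Because $a(\cdot)$ is nondecreasing, the ranks with $b(u)<z\le a(u)$ all lie in one bin. If this is bin $i\le n_K$, its length is $u_i/(K-1)$, and every rank up to $u_i$ has ask below $z$. If it is the last bin, its length is at most $1/T$. Therefore,
$$q(z)\le\frac2K\,\mathbb P(a(U)<z)+\frac1T.$$
The revenue of a quantile draw is at most $\min\{a(U),y\}$, so
$$\int_0^y\mathbb P(a(U)<z)\,dz=\mathbb E[(y-a(U))^+]\le D.$$
Substituting into (C.2) proves (B.2).

For the second moment, we use $\chi\ge1/2$, $1-a+b\le1$, and $1+2z-a\le2$ for $z\le a$. These give
$$\mathbb E_t\int_0^1\psi^2\le8(c-y)^++2\sum_{i\le n_K}b_i\mathbf 1[b_i>y].\tag{C.3}$$
The summands are nonincreasing in $i$, and each of the first $K$ bins has length at least $1/(3K)$. Since $K\le n_K\le2K\iota$,
$$\sum_{i\le n_K}b_i\mathbf 1[b_i>y]\le\frac{n_K}K\sum_{i\le K}b_i\mathbf 1[b_i>y]\le6K\iota\,\mathbb E\big[b(U)\mathbf 1[b(U)>y]\big].$$
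A draw with $b(U)>y$ is always rejected, so
$$\mathbb E\big[b(U)\mathbf 1[b(U)>y]\big]\le y\,\mathbb P(b(U)>y)+\mathbb E[(a(U)-y)^+]\le D+M+|m-y|.$$
Finally, $(c-y)^+\le c-m+|m-y|$. Substituting these bounds into (C.3) proves (B.3). ∎

## Appendix D: Proof of Theorem 5.3

Constants in this appendix may depend on $y_{\min}$. The seller cannot observe its pricing loss, so ordinary doubling does not apply. We first truncate the valuations at a ceiling below which the loss can be monitored cheaply.

**Algorithm.** Epoch $k=0,1,\dots$ uses
$$K=2^k\lceil C_0\iota^2\rceil,\qquad H=dK^3,\qquad\gamma=3\iota/H,$$
where $C_0\ge14$ is a sufficiently large constant. Until the last step of the proof, hidden constants do not depend on $C_0$.

Each epoch starts a fresh copy of CQP with ceilings and horizon $T$. It also starts a separate copy of recursion (3.2), run on all of its rounds, and $\tau_t$ now refers to this copy. Sums below range over the epoch. Round $t$ proceeds as follows.

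1. Let $m_t$ be the anchor that CQP would assign to $x_t$, raised to $y_{\min}$ if it is smaller.
2. Let $\theta_t$ minimize $\sum_{s\le t}|\langle w,x_s\rangle-m_s|$ over $w\in\Theta$, with minimum $B_t$. Let $\kappa_t$ be $\langle\theta_t,x_t\rangle+(K+3)H\tau_t$, clipped to $[y_{\min},1]$. Put $\bar y_t=\min\{y_t,\kappa_t\}$.
3. With probability $\gamma(\kappa_t-m_t)^+$, make an *audit*: post a uniform price in $[m_t,\kappa_t]$, hide the round from CQP, and set $r_t=0$. Otherwise pass $(x_t,\kappa_t)$ to CQP, post its price $p_t$, report the observable bit $\mathbf 1[p_t\le\bar y_t]$, and set $r_t=r(p_t,\bar y_t)$.
4. Let $N_t$ count the audits that have sold. End the epoch if any of $B_t$, $\sum_{s\le t}(m_s-r_s)^+$ and $N_t/\gamma$ exceeds $H$.

We condition on the history at the start of an epoch. Put $X=dK^2\iota^2=H\iota^2/K$, and define
$$\hat\ell=\sum_t(\bar y_t-r_t),\qquad\ell'=\sum_t\big(\bar y_t-v_t^\kappa\mathbf 1[v_t\le y_t]\big),$$
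$$\Gamma=\sum_t(v_t-\kappa_t)\mathbf 1[\kappa_t<v_t\le y_t],\qquad\mathcal E=\sum_t|v_t-\bar y_t|.$$
The true revenue is at least $r_t$, so the regret $\mathcal R$ of the epoch satisfies $\mathcal R\le\hat\ell-\ell'+\Gamma$. Checking the cases $v_t>y_t$, $\kappa_t<v_t\le y_t$, $0\le v_t\le\bar y_t$ and $v_t<0$ gives
$$\sum_t[\bar y_t-r(v_t^\kappa,\bar y_t)]\le\ell'\le\ell(\theta),\qquad\mathcal E\le\Gamma+2\ell'/y_{\min}.\tag{D.1}$$

**Step 1: Audits are rare.** Let $\theta^\circ$ be the last $\theta_t$ of the epoch, and put $v_t^\circ=\langle\theta^\circ,x_t\rangle$. The stopping rule ensures $B_t\le H+2$ throughout. Applying Lemma A.1 to $\theta_t-\theta^\circ$ gives
$$|\langle\theta_t,x_t\rangle-v_t^\circ|\le(2H+8)\tau_t\le3H\tau_t.\tag{D.2}$$
Consequently, $(\kappa_t-m_t)^+\le|v_t^\circ-m_t|+2KH\min\{\tau_t,1\}$. By Lemma A.1, the expected number of audits is $O(dK\iota^2)=O(X)$.

**Step 2: The truncated loss is small.** The conditional probability of an audit that sells is $\gamma(\bar y_t-m_t)^+$. Hence
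$$\exp\Big(\frac\gamma2\sum_{s\le t}(\bar y_s-m_s)^+-N_t\Big)$$
is a supermartingale. The stopping rule gives $N_t\le4\iota$. By Markov's inequality at the end of the epoch, $\sum_t(\bar y_t-m_t)^+\le4H$ with probability at least $1-T^{-2}$.

We also have $r_t\le\bar y_t$ and $\sum_t(m_t-r_t)^+\le H+1$. On the same event, it follows that
$$\hat\ell\le6H,\qquad\sum_t|\bar y_t-v_t^\circ|\le7H.\tag{D.3}$$
In particular, $\mathbb E[\hat\ell]\le7H$.

**Step 3: Truncation costs the comparator little.** Put $S=4+\sum_t|v_t-v_t^\circ|$. If $\kappa_t<v_t\le y_t$, then $\kappa_t<1$, and (D.2) gives $\bar y_t=\kappa_t\ge v_t^\circ+KH\tau_t$. In such a round,
$$v_t-\kappa_t\le v_t-v_t^\circ\le S\tau_t\le\frac{S(\bar y_t-v_t^\circ)}{KH},$$
where the second inequality is Lemma A.1. On the event (D.3), summing and using (D.1) gives
$$\Gamma\le\frac{7S}K\le\frac7K\Big(8H+\Gamma+\frac{2\ell'}{y_{\min}}\Big).$$
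Since $K\ge14$ and $\Gamma\le T$ always, we conclude that
$$\mathbb E[\Gamma]\lesssim\frac{H+\mathbb E[\ell']}K,\qquad\mathbb E[\mathcal E]\lesssim\mathbb E[\ell']+\frac HK.\tag{D.4}$$

**Step 4: Each epoch has regret $O(X)$.** The rounds passed to CQP form a valid adaptive sequence with valuations $\bar y_t$ and ceilings $\kappa_t$. Pad this sequence to length $T$ with zero contexts and zero valuations. An audit changes $\hat\ell$ by at most $1$. Theorem B.1, Step 1, (D.1) and (D.4) therefore give
$$\mathbb E[\hat\ell-\ell']\lesssim\frac{\iota^2}K\mathbb E[\ell']+X.\tag{D.5}$$
If $\mathbb E[\ell']\le14H$, then (D.4) and (D.5) imply $\mathbb E[\mathcal R]\lesssim X$. Otherwise, for large $C_0$, Step 2 and (D.4) give
$$\mathbb E[\mathcal R]\le7H-\mathbb E[\ell']/2+O(X)\le O(X).$$

**Step 5: Late epochs are unlikely.** Raising the anchor to $y_{\min}$ cannot increase its distance from $\bar y_t$. Thus Lemma B.2 and Step 1 give $\mathbb E\sum_t|m_t-\bar y_t|\lesssim\mathbb E[\mathcal E]+X$. Applying Markov's inequality to the sum of the three stopping statistics,
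$$H\,\mathbb P(\text{the stopping rule is triggered})\le\mathbb E\Big[\mathcal E+3\sum_t|m_t-\bar y_t|+\hat\ell\Big]\le C_1\mathbb E[\ell']+\frac H{16}$$
for a constant $C_1$. The last inequality uses (D.4), (D.5) and $X\le H/C_0$, with $C_0$ large.

Let $\omega_k$ be the probability that epoch $k$ starts, and let $H_k=8^kH_0$ be its value of $H$. Removing the conditioning and using $\ell'\le\ell(\theta)$ gives
$$\omega_{k+1}H_{k+1}\le8C_1\mathbb E[\ell(\theta)]+\omega_kH_k/2.$$
By induction, $\omega_kH_k\le H^*:=H_0+16C_1\mathbb E[\ell(\theta)]$. Step 4 now yields
$$\mathbb E[\operatorname{Regret}(\theta)]\lesssim\iota^2\sum_{k\ge0}\min\{1,H^*/H_k\}\,d^{1/3}H_k^{2/3}\lesssim\iota^2d^{1/3}(H^*)^{2/3}.$$
Since $H_0=O(d\iota^6)$, the theorem follows. ∎

## Appendix E: Proofs of the Lower Bounds

We use the bound $\operatorname{KL}(\operatorname{Ber}(p)\|\operatorname{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. The main construction confines the equal-revenue instance of Kleinberg and Leighton (2003) to a short interval.

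*Proof of Theorem 5.4.* Present each standard basis vector for a block of $n=\lfloor T/d\rfloor$ rounds. Any leftover rounds continue the last block. The comparator will maximize expected revenue in every round, so those rounds can be ignored.

If $L<2d$, choose the coordinates of $\theta$ independently and uniformly from $\{1/2,1\}$, and set $y_t=v_t$. Then $L(\theta)=0$. In the first round of each block, the comparator earns $3/4$ in expectation and the seller earns at most $1/2$. Some $\theta$ therefore forces regret at least $d/4$, which suffices.

Now let $L\ge2d$ and $\sigma=L/(2T)\le1/2$, so that $\sigma n\ge1/2$. Let $k$ be the smallest even integer that is at least $8(2\sigma n)^{1/3}$. Put $\varepsilon=\sigma/k$ and $z_j=1-\sigma+j\varepsilon$ for $0\le j\le k$.

Let $F_0$ be the law on these points with $\mathbb P(y\ge z_j)=(1-\sigma)/z_j$. For $k/2<j\le k$, obtain $F_j$ by moving the atom at $z_{j-1}$ to $z_j$. Under $F_j$, the price $z_j$ is optimal and earns at least $1-\sigma+\varepsilon/2$. Every price outside $(z_{j-1},z_j]$ earns at most $1-\sigma$. The price $z_j$ is within $\sigma$ of every valuation and is rejected with probability at most $\sigma$. Its expected loss per round is therefore at most $2\sigma$.

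The feedback laws under $F_0$ and $F_j$ differ only for prices in $(z_{j-1},z_j]$. There, the rejection probabilities differ by at most $2\varepsilon$, and the one under $F_j$ lies in $[\sigma/2,1/2]$. Each such round contributes at most $16\varepsilon^2/\sigma$ to the divergence.

Let $N_j$ count the block's prices in $(z_{j-1},z_j]$, and let $\mathbb E_j$ denote expectation under $F_j$. The average of $\mathbb E_0[N_j]$ over $j>k/2$ is at most $2n/k$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac2k\sum_{j>k/2}\frac{\mathbb E_j[N_j]}n\le\frac2k+4\sqrt{\frac{\sigma n}{k^3}}\le\frac12.$$
The average regret in the block is thus at least $n\varepsilon/4\gtrsim(\sigma n)^{2/3}$.

Choose $j$ independently and uniformly for each block, and set the corresponding coordinate of $\theta$ to $z_j$. Earlier blocks are independent of the current choice, so the average total regret is $\Omega(d(\sigma n)^{2/3})=\Omega(d^{1/3}L^{2/3})$. Some fixed choice attains this average, and every choice has $\mathbb E[L(\theta)]\le2\sigma T=L$. ∎

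*Proof of Remark 5.7.* Let $x_t=1$ and $\sigma=1/(5\sqrt T)$. Under the first law, $y_t$ is uniform on $\{0,1\}$. The second law moves probability $\sigma$ from $1$ to $1-\sigma$. The optimal prices are $1$ and $1-\sigma$, respectively. Each has expected pricing loss at most $\sigma T/2=\sqrt T/10$ under its own law.

A price at most $1-\sigma$ has regret at least $\sigma/2$ under the first law. Any other price has regret at least $\sigma/2$ under the second. The divergence per round is at most $5\sigma^2$, so the two transcript laws have total variation distance at most $1/2$. The two regrets therefore sum to at least $\sigma T/4$, and one of them is at least $\sqrt T/40$. ∎
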